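# Advice for Multi-Round Matchings: Many Agents Are Almost as Easy to Approximate as One

Claude

*Autonomous unpublished manuscript*

## Abstract

When a schedule for shared desks or classrooms cannot satisfy everyone, agents may be advised to relax some restrictions, each within its own budget. Trabelsi et al. (2023) proved that generating such advice is NP-hard and asked for approximation guarantees.

We reduce the problem, with a small loss, to the case in which only one agent receives advice. Given an $\alpha$-approximation for that case, we serve at least as many agents as any solution can satisfy, and each served agent receives an $\Omega(1/\alpha)$ fraction of the rounds it requested. We also obtain an $O(\alpha)$-approximation for Rawlsian welfare.

The loss factor is 5 when the affordable relaxations are listed or the number of rounds is constant. It is 13 when removing any one label from an edge makes the edge compatible. A factor below 2 is NP-hard in these cases. For unrestricted labels, no constant factor is possible under the Exponential Time Hypothesis.

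Finally, for listed relaxations and jointly satisfiable agents who arrive online, we maintain a fifteenth of every demand, rounded down, with constant amortized rescheduling per requested round.

## 1 Introduction

An organization that shares desks must decide who sits where on each day. Trabelsi et al. (2023) model this task as a sequence of $k$ matchings between agents and resources, in which agent $i$ asks to be matched in $\rho_i$ rounds. When the compatibility graph is fixed, they show how to maximize utilitarian or Rawlsian welfare in polynomial time.

If the graph is too sparse, the principal can advise agents to drop some restrictions, subject to individual budgets. This **advice generation** problem is NP-hard. Trabelsi et al. give an integer program and a heuristic for it. They leave three directions open: approximation guarantees, other rules for turning relaxations into edges, and online versions.

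Advice is hard for two reasons. An agent must spend its budget well, and the choices of different agents must fit together. We show that the second difficulty costs only a constant factor. This holds for any mixture of demands, including agents who want a single round and so cannot give up anything.

Some relaxation of the goal is necessary, since the number of fully satisfied agents is as hard to approximate as a maximum independent set. We keep the number of agents and the budgets exact, and relax only the demands.

**Summary of contributions:**

(a) *A reduction from many agents to one.* Suppose the problem with one advised agent has an $\alpha$-approximation. For every fixed integer $\theta\ge1$, let $\kappa=(1+1/\theta)\alpha+2\theta+4$. We find a set of agents at least as large as every satisfiable set and give each member $\lceil\rho_i/\kappa\rceil$ rounds. Agents may also carry weights. The same factor holds for Rawlsian welfare. Conversely, Rawlsian welfare is at least as hard to approximate as the one-agent problem.

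(b) *Constant factors.* We obtain $\kappa=5$ when the relaxations are listed or $k$ is constant. Up to rounding, 5 improves to $4+\varepsilon$. We obtain $\kappa=13$ when one removed label suffices to open an edge. The elementary approach of giving every agent one round yields only $\kappa=k$.

(c) *Hardness.* No factor below 2 is possible in these cases unless P = NP. For unrestricted labels, the Exponential Time Hypothesis (ETH) excludes every constant factor.

(d) *Online arrivals.* Suppose the one-agent problem can be solved exactly and the arriving agents remain jointly satisfiable. We maintain $\lfloor\rho_i/15\rfloor$ rounds for each agent, using fewer than $4\sum_i\rho_i$ assignments in total.

| Setting | Factor achieved | Lower bound |
|---|---|---|
| Listed relaxations, or constant $k$ | 5 | 2, unless P = NP |
| One removed label opens an edge | 13 | 2, unless P = NP |
| Unrestricted labels, given a one-agent $\alpha$-approximation | $(1+1/\theta)\alpha+2\theta+4$ | The best one-agent ratio; not constant under ETH |

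*Table 1: Results for Rawlsian welfare. The upper bounds also hold for serving the optimal number of agents.*

We do not determine the best constant, which lies between 2 and 5 in the first row. For a demand of at most five, our guarantee is a single round, so the results matter most for long horizons. The main algorithm is polynomial, but its exponent is large.

## 2 Related Work

Trabelsi et al. (2022) study advice to one agent in one round, and Trabelsi et al. (2025) study a facilitator who asks agents on an allocation platform to relax restrictions. We know of no published approximation guarantee for multi-round advice with individual budgets.

Our main algorithm descends from local search for the restricted Santa Claus problem. The alternating-tree argument is due to Haxell (1995) and was brought to allocation by Asadpour, Feige and Saberi (2012). Annamalai, Kalaitzis and Svensson (2017) made it polynomial through layers, lazy updates and signature vectors, and we use all three. Cheng and Mao (2019) and Davies, Rothvoss and Zhang (2020) reached the factor $4+\varepsilon$. The latter work allows a matroid on the players, and Bamas et al. (2024) extend this line to polymatroids. Proposing more items than a player needs also comes from this literature.

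We add three ingredients to that method. Demands differ between agents. Conflicts are measured in a matroid on requests, which protects agents with small demands exactly. The search also proves an exchange property (Lemma 4.4), which lets us choose whom to serve without losing any weight.

Bamas, Garg and Rohwedder (2021) give an $O(\log\log n)$ guarantee for relaxed matchings in non-uniform hypergraphs. A recent preprint (arXiv:2612.27203) obtains a constant factor for their restricted submodular allocation problem. These hypergraph guarantees require each item to be small relative to its bundle. Chekuri et al. (2025) round submodular allocations while losing one item per agent. In our setting, that item may be an agent's entire demand.

Our online algorithm is an ascending auction in the style of Demange, Gale and Sotomayor (1986). Gupta, Kumar and Stein (2014) study bounded reassignment for online matching and load balancing.

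## 3 Definitions and Problem Formulation

### 3.1 Preliminaries

**Agents, slots and options.** There are $n$ agents, $m$ resources and $k$ rounds. A **slot** is a pair consisting of a resource and a round. Agent $i$ has a demand $\rho_i\in\{1,\dots,k\}$ and a nonempty family of **options**, each of which is a set of slots.

**Advice** selects one option for every agent. A $k$-round matching for that advice gives each agent slots from its option, at most one per round, and gives no slot to two agents. An agent that receives $\gamma_i$ rounds has **satisfaction ratio** $\min\{1,\gamma_i/\rho_i\}$. It is **satisfied** if this ratio is 1. A set of agents is **satisfiable** if some advice and matching satisfy all its members.

**Describing the options.** We consider three models.

- **AND model** (Trabelsi et al. 2023). Agent $i$ has permissible rounds $K_i$ and a budget $\beta_i$. Its edges to resources carry labels, and each label has a positive cost. Every label set $\Lambda$ of cost at most $\beta_i$ gives the option $N_i(\Lambda)\times K_i$. Here $N_i(\Lambda)$ consists of the neighbors whose labels all lie in $\Lambda$.
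- **OR model** (suggested in the same paper). The data are the same, but $N_i(\Lambda)$ consists of the neighbors whose edge is unlabeled or has some label in $\Lambda$. The two models coincide when each edge has at most one label.
- **List model.** The options are listed in the input. They may be arbitrary sets of slots, so compatibility may depend on the round.

The list model covers AND instances with logarithmically many labels per agent. It also covers the candidate relaxations that the heuristic of Trabelsi et al. enumerates. In all three models, one can efficiently find an option containing a given slot, or determine that none exists.

### 3.2 Advice Generation

**Maximizing Satisfied Agents** (AG-MaxSA-MRM)

*Instance:* Agents with demands, options and positive weights $w_i$.

*Requirement:* Find a satisfiable set of maximum weight, together with advice and a matching that satisfy it.

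**Rawlsian Advice Generation** (Rawls-AG-MRM)

*Instance:* Agents with demands and options.

*Requirement:* Find advice and a matching that maximize the minimum satisfaction ratio.

**Advising One Agent** (One-AG-MRM)

*Instance:* A distinguished agent with its options, and a satisfiable set of other agents, each with demand 1 and a single option.

*Requirement:* Satisfy the other agents, and maximize the number of rounds given to the distinguished agent.

An $\alpha$-approximation achieves at least $1/\alpha$ of the optimum. For One-AG-MRM, $\alpha$ may depend on $m$, $k$ and the description of the distinguished agent. Our reduction does not enlarge any of these.

### 3.3 Requests

For an option $O$ of agent $i$ and a round $t$, the **request** $(i,O,t)$ is adjacent to the slots of $O$ in round $t$. A **bundle** of $i$ is a set of such requests with a common option and distinct rounds. We allow distinct copies of a request, and each newly generated bundle uses new copies. Agent $i$ also has one special request $e_i$, adjacent to every slot that lies in some option of $i$.

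A set of requests is **independent** if it can be matched to distinct adjacent slots. This defines a transversal matroid, whose rank function $r$ is computed by bipartite matching. Write
$$r(A\mid U)=r(A\cup U)-r(U),$$
and call $A$ **independent over** $U$ if $r(A\mid U)=|A|$. We use two standard facts.

- **(F1)** The quantity $r(A\mid U)$ is subadditive in $A$ and non-increasing in $U$.
- **(F2)** If $A$ is independent over $U$, and $A'$ is independent over a superset of $U\cup A$, then $A$ and $A'$ are disjoint and their union is independent over $U$.

Finding a largest bundle of $i$ that is independent over $U$ is an instance of One-AG-MRM. To see this, take a basis of $U$. Replace each of its requests by an agent of demand 1 whose only option is the set of adjacent slots. In the AND and OR models, each such set is a product of resources and rounds, so the new instance belongs to the same model. We call an $\alpha$-approximation for this task the **oracle**.

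## 4 Reducing Many Agents to One

### 4.1 An Algorithm for AG-MaxSA-MRM

Fix an integer $\theta\ge1$ and a rational $\varepsilon\in(0,1]$. Give each agent an integer **target** $s_i\ge1$. Call the agent **small** if $s_i=1$ and **large** otherwise. For a small agent, put $a_i=\nu_i=1$. For a large agent, put
$$a_i=s_i-1+\left\lceil\frac{s_i-1}{\theta}\right\rceil,\qquad \nu_i=(1+\theta+\varepsilon)s_i .$$
Every agent then satisfies
$$s_i\le a_i\le 2s_i,\qquad s_i-1\le\theta\,(a_i-s_i+1). \tag{1}$$
The targets are **valid** if every large agent satisfies
$$\rho_i\ \ge\ \nu_i+\alpha\,(a_i-1). \tag{2}$$
For a set $S$ of agents, $s(S)$, $\nu(S)$ and $w(S)$ denote sums over $S$.

**Theorem 4.1.** *Given valid targets and the oracle, a deterministic algorithm finds advice, a $k$-round matching and a set $Q$ of agents such that:*

1. *every $i\in Q$ receives $s_i$ rounds; and*
2. *$w(Q)\ge w(Q^*)$ for every satisfiable set $Q^*$.*

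*The algorithm uses polynomial time and polynomially many oracle calls. The exponent depends only on $\theta$ and $\varepsilon$.*

The algorithm maintains a set $Q$ of **served** agents. A served large agent holds a bundle $B_i$ of size $s_i$, and a served small agent holds $B_i=\{e_i\}$. Writing $B(S)=\bigcup_{i\in S}B_i$, we keep $B(Q)$ independent.

A matching of $B(Q)$ to slots gives the schedule. A large agent is advised to take the option of its bundle. A small agent is advised to take an option containing the slot matched to $e_i$.

The main procedure, AUGMENT, receives a set $P\supseteq Q$ and tries to serve one of the **waiting** agents in $P\setminus Q$. It uses the constants
$$\eta=\frac\varepsilon2,\qquad g=1+\theta+\eta,\qquad \delta=\frac{\eta}{g+\eta+1},\qquad \mu=\frac{\eta\delta}{2g}.$$
Thus $\nu_i=(g+\eta)s_i$ for every large agent.

**Layers.** The served large agents are partitioned into sets $S_1,\dots,S_L$ and a **reserve** $S_\infty$. Layer $\ell$ consists of $S_\ell$ and a list of **proposals**. A proposal of a large agent $i$ is a bundle of size $a_i$, and a proposal of a small agent is $\{e_i\}$.

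Let $A_\ell$ be the union of the proposals in layer $\ell$, and let $Z$ be the set of requests held by served small agents. Define
$$U_0=Z,\qquad W_\ell=U_{\ell-1}\cup B(S_\ell),\qquad U_\ell=W_\ell\cup A_\ell .$$
Put $\sigma_\ell=s(S_\ell)$, with partial sums $\sigma_{<\ell}$ and $\sigma_{\le\ell}$.

**Ready agents.** Scan the proposals of layer $\ell$ in order, starting with $D=\emptyset$. If the proposal of $i$ has an $s_i$-element subset $D_i$ that is independent over $W_\ell\cup D$, call $i$ **ready** in this layer and add $D_i$ to $D$. Ties are broken by a fixed rule.

Let $\phi_\ell$ be the sum of $a_i$ over the ready agents. The layer is **stable** if no waiting agent is ready in it and $\phi_\ell\le\eta\sigma_\ell$.

---

1. **Start.** Set $L=0$ and put every served large agent in the reserve.
2. **Build.** Set $A=\emptyset$. Consider in turn each agent $i$ that is waiting or lies in $S_1\cup\dots\cup S_L$.
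   - If $i$ is large, call the oracle for $i$ and $U_L\cup A$. If it returns at least $a_i$ requests, take $a_i$ of them as a proposal.
   - If $i$ is small and $\{e_i\}$ is independent over $U_L\cup A$, take it as a proposal.
   - Add the proposal, if there is one, to $A$.

   After the scan, return FAIL if $|A|\le\delta\sigma_{\le L}$. Otherwise create layer $L+1$ with these proposals, move the whole reserve into $S_{L+1}$, and increase $L$.
3. **Test.** If layer $L$ is stable, go to Step 2. If a waiting agent $i$ is ready in it, serve $i$ with $D_i$ and return SUCCESS.
4. **Collapse.** Choose $u<L$ such that the agents of $S_u$ who are ready in layer $L$ have total target greater than $\mu\sigma_u$. Replace their bundles by their sets $D_i$. Move these agents, and all agents of $S_{u+1},\dots,S_L$, into the reserve. Delete the layers after $u$, set $L=u$, and go to Step 3.

*Figure 1: Steps of AUGMENT.*

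---

We analyze the procedure in four lemmas. The first bounds the rank that a layer can add.

**Lemma 4.2.** *If $A_\ell$ is independent over $U_{\ell-1}$, then*
$$|A_\ell|\ \le\ r(U_\ell\mid U_{\ell-1})\ \le\ (1+\theta)\sigma_\ell+\phi_\ell .$$
*For a stable layer, the right side is at most $g\sigma_\ell$.*

*Proof.* The first inequality holds because $A_\ell\subseteq U_\ell$.

Let $N$ be the set of agents that have a proposal in the layer but are not ready. By (F1), the proposal of $i\in N$ has rank at most $s_i-1$ over the union of $W_\ell$ and the ready agents' proposals. Hence
$$\phi_\ell+\sum_{i\in N}a_i=|A_\ell|\le r(U_\ell\mid U_{\ell-1})\le\sigma_\ell+\phi_\ell+\sum_{i\in N}(s_i-1).$$
Comparing the two ends gives $\sum_{i\in N}(a_i-s_i+1)\le\sigma_\ell$. By (1), it follows that $\sum_{i\in N}(s_i-1)\le\theta\sigma_\ell$. Substituting this on the right proves the lemma. ∎

**Lemma 4.3.** *The index $u$ in Step 4 always exists, and $B(Q)$ remains independent. Until the procedure returns, the following hold.*

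- **(I1)** *Each of $A_\ell$ and $B(S_\ell)$ is independent over $U_{\ell-1}$. Also, $B(S_\infty)$ is independent over $U_L$.*
- **(I2)** *The proposals of layer $\ell$ belong to distinct agents, each waiting or in some $S_v$ with $v<\ell$. Also, $|A_\ell|>\delta\sigma_{<\ell}$.*
- **(I3)** *All layers before the last are stable. When Step 2 begins, all layers are stable.*

*Proof.* The statements hold initially, and Step 2 preserves them by construction.

Suppose Step 4 is reached. No waiting agent is ready, so all ready agents lie in $S_1\cup\dots\cup S_{L-1}$. Moreover, $\phi_L>\eta\sigma_L$, so Lemma 4.2 gives $|A_L|<g\phi_L/\eta$. By (1) and (I2), the total target of the ready agents is at least
$$\frac{\phi_L}{2}>\frac{\eta}{2g}|A_L|>\mu\sigma_{<L}.$$
The index $u$ therefore exists by averaging.

Let $D$ be the union of the sets $D_i$ in layer $L$. Consider the sequence
$$B(S_{u+1}),\ \dots,\ B(S_L),\ D,\ B(S_\infty).$$
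Its members are independent over $U_u,\dots,U_{L-1},W_L,U_L$, respectively. Each of these latter sets contains $U_u$ and all earlier members of the sequence. By (F2), the union of the sequence is independent over $U_u$.

After the collapse, the reserve holds a subset of this union, while $U_u$ and $B(S_u)$ have only shrunk. Thus (I1) is preserved. The layers before $u$ and the proposals of layer $u$ are unchanged, which preserves (I2) and (I3).

Finally, (I1) and (F2) imply that $B(Q)$ is independent. On success, the same argument applies to the sequence $Z,B(S_1),\dots,B(S_L),D_i,B(S_\infty)$. ∎

Satisfiable sets do not form a matroid. The next lemma replaces the exchange axiom: if some satisfiable subset of $P$ is larger than $Q$ as measured by $\nu$, then another agent gets served.

**Lemma 4.4.** *If AUGMENT returns FAIL, then $\nu(Q)\ge\nu(Q^*)$ for every satisfiable $Q^*\subseteq P$.*

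*Proof.* Suppose that $\nu(Q^*)>\nu(Q)$, and consider the end of the scan in any execution of Step 2. Put $\sigma=\sigma_{\le L}$ and $U=U_L\cup A$. We show that $|A|>\delta\sigma$.

All existing layers are stable, so Lemma 4.2 gives
$$r(U)\le|Z|+g\sigma+|A|. \tag{3}$$

Fix a solution satisfying $Q^*$. For each large $i\in Q^*$, let $C_i$ be a bundle of $\rho_i$ new requests that represents its option and rounds in that solution. For each small $i\in Q^*$, let $C_i=\{e_i\}$. The union of these sets is independent. Let $Z^*\subseteq Z$ consist of the requests $e_i$ of the small agents in $Q\cap Q^*$.

Let $T$ be the set of scanned agents. Let $T'$ consist of the members of $Q^*\cap T$ that obtained no proposal in this scan. We claim that
$$|C_i|-r(C_i\mid U)\ge\nu_i\qquad\text{for all } i\in T'. \tag{4}$$
For a large agent, the oracle returned at most $a_i-1$ requests. Its guarantee and (F1) give $r(C_i\mid U)\le\alpha(a_i-1)$, so (4) follows from (2). For a small agent, $r(C_i\mid U)=0$.

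Since $Z^*\subseteq U$, independence and (F1) give
$$|Z^*|+\sum_{i\in T'}|C_i|\le r(U)+\sum_{i\in T'}r(C_i\mid U).$$
With (4), this becomes $|Z^*|+\nu(T')\le r(U)$.

Every agent has $\nu_i\le(g+\eta)a_i$. Thus the agents that did obtain proposals have total $\nu$-value at most $(g+\eta)|A|$. Using (3), we get
$$|Z^*|+\nu(Q^*\cap T)\le|Z|+g\sigma+(g+\eta+1)|A|. \tag{5}$$

On the other hand, every agent of $P$ is scanned, is a served small agent, or belongs to the reserve. Therefore
$$|Z^*|+\nu(Q^*\cap T)\ \ge\ \nu(Q^*)-\nu(S_\infty)\ >\ \nu(Q)-\nu(S_\infty)\ =\ |Z|+(g+\eta)\sigma .$$
Comparing with (5) yields $(g+\eta+1)|A|>\eta\sigma$, that is, $|A|>\delta\sigma$. ∎

**Lemma 4.5.** *AUGMENT stops after $(nk)^{O(1)}$ steps, where the exponent depends only on $\theta$ and $\varepsilon$.*

*Proof.* Put $\tau=\mu\delta/(g+\delta)$. For a stable layer, Lemma 4.2 and (I2) give $g\sigma_\ell\ge|A_\ell|>\delta\sigma_{<\ell}$. Consequently,
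$$\sigma_\ell\ge1,\qquad \sigma_{\le\ell}\ge(1+\tau)\sigma_{<\ell},\qquad \mu\sigma_\ell\ge\tau\sigma_{\le\ell}. \tag{6}$$

Whenever Step 2 begins, record the **signature**
$$(b_1,\dots,b_L,\infty),\qquad b_\ell=\lfloor\log_{1+\tau}\sigma_{\le\ell}\rfloor .$$
By (6), the $b_\ell$ form a strictly increasing sequence in $\{0,\dots,H\}$, where $H=\lfloor\log_{1+\tau}(nk)\rfloor$. There are at most $2^{H+1}=(nk)^{O(1/\tau)}$ signatures.

Compare two consecutive signatures. If no collapse occurs between them, a finite entry replaces $\infty$. Otherwise there are at most $H+1$ collapses, and the last one leaves some layer $u$ at the end. The layers before $u$ are unchanged. Layer $u$ was changed only by this last collapse, and it was stable beforehand.

By (6), that collapse reduces $\sigma_{\le u}$ by more than $\tau\sigma_{\le u}$. Since $1-\tau\le1/(1+\tau)$, the entry $b_u$ decreases. In both cases the signature decreases lexicographically, so no signature repeats. ∎

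**Proof of Theorem 4.1.** Number the agents so that $c_i=w_i/\nu_i$ is non-increasing, and set $c_{n+1}=0$. Start with $Q=\emptyset$. For $j=1,\dots,n$, call AUGMENT with $P=[j]=\{1,\dots,j\}$ until it fails.

A served agent always stays served, so there are at most $2n$ calls. Each step of a call takes polynomially many matching computations and oracle calls. Lemma 4.5 therefore gives the time bound, and Lemma 4.3 gives the first assertion.

Let $Q^*$ be satisfiable. Each set $Q^*\cap[j]$ is also satisfiable. By Lemma 4.4, and because $Q$ only grows, the final set satisfies $\nu(Q\cap[j])\ge\nu(Q^*\cap[j])$ for every $j$. Hence
$$w(Q)=\sum_{j=1}^n(c_j-c_{j+1})\,\nu(Q\cap[j])\ \ge\ \sum_{j=1}^n(c_j-c_{j+1})\,\nu(Q^*\cap[j])=w(Q^*).\qquad∎$$

**Corollary 4.6.** *Theorem 4.1 applies with $s_i=\lceil\rho_i/\kappa\rceil$ in each of the following cases:*

1. *$\alpha=1$ and $\kappa=5$;*
2. *$\alpha=6$ and $\kappa=13$;*
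3. *$\alpha$ is arbitrary and $\kappa=(1+1/\theta)\alpha+2\theta+4$, for any fixed integer $\theta\ge1$.*

*When $\alpha=1$, it also applies with $s_i=\max\{1,\lfloor(\rho_i+3)/(4+\varepsilon)\rfloor\}$.*

*Proof.* We verify (2) when $s_i\ge2$.

For $\alpha=\theta=1$, the condition reads $\rho_i\ge(4+\varepsilon)s_i-3$. This proves the final statement. Case 1 follows with $\varepsilon=1/2$, since $\rho_i\ge5s_i-4\ge4.5s_i-3$.

In case 2, take $\theta=2$ and $\varepsilon=1$. Then $a_i-1\le1.5s_i-2$, so the right side of (2) is at most $13s_i-12\le\rho_i$.

In case 3, take $\varepsilon=1$. Then $a_i-1\le(1+1/\theta)(s_i-1)$ and $\nu_i\le(2\theta+4)(s_i-1)$, while $\rho_i>\kappa(s_i-1)$. ∎

### 4.2 Maximizing Rawlsian Social Welfare

**Theorem 4.7.** *In each of the three models, a polynomial-time $\alpha$-approximation for One-AG-MRM gives a polynomial-time $\kappa$-approximation for Rawls-AG-MRM, with $\kappa$ as in Corollary 4.6. Conversely, any approximation ratio attainable for Rawls-AG-MRM is attainable for One-AG-MRM.*

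*Proof.* We may assume that the optimum $\lambda^*$ is positive. It is then one of the fractions $p/q$ with $1\le p\le q\le k$. For each such fraction $\lambda$, apply Corollary 4.6 with unit weights and demands $\lceil\lambda\rho_i\rceil$. Return the best solution found.

For $\lambda=\lambda^*$, the set of all agents is satisfiable. Every agent is therefore served and receives at least $\lambda^*\rho_i/\kappa$ rounds.

For the converse, set the demand of the distinguished agent to the number of rounds that occur in its options. We may assume the one-agent optimum is positive. Any solution of positive Rawlsian welfare satisfies all the other agents, and its welfare is proportional to the number of rounds given to the distinguished agent. ∎

## 5 The One-Agent Problem and Lower Bounds

### 5.1 Solution Approaches for One-AG-MRM

**Proposition 5.1.** *One-AG-MRM can be solved exactly in polynomial time in the list model. The same holds in the AND and OR models when $k$ is constant.*

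*Proof.* Let $U$ consist of the requests $e_j$ of the other agents. The value of a fixed option $O$ is $r(\{(i,O,t):1\le t\le k\}\mid U)$. In the list model, evaluate every option.

A solution uses at most $k$ resources. In the AND model, enumerate the sets of at most $k$ resources, and try the union of their labels whenever it is affordable. In the OR model, enumerate the affordable sets of at most $k$ labels. ∎

The next argument follows the budgeted greedy method of Khuller, Moss and Naor (1999).

**Proposition 5.2.** *One-AG-MRM has a polynomial-time 6-approximation in the OR model.*

*Proof.* Define $U$ as above, and discard labels that cost more than the budget $\beta$. If no label remains, there is only one option. Otherwise we may assume that an optimal label set $\Lambda^*$ is nonempty. Let $O_c$ be the option obtained by removing just the label $c$. The option of a nonempty label set is the union of the corresponding sets $O_c$.

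Maintain a set $A$ of requests in distinct rounds that is independent over $U$, starting with $A=\emptyset$. The **gain** of $c$ is the rank over $U\cup A$ of the requests $(i,O_c,t)$ whose rounds do not occur in $A$.

Repeatedly choose a label with the largest gain per unit cost, and add to $A$ a set of requests attaining its gain. Stop when all gains are zero or the accumulated cost is at least $\beta$. There are at most $k$ iterations.

An optimal solution can be represented by $\mathrm{OPT}$ requests $(i,O_c,t)$ with $c\in\Lambda^*$. These lie in distinct rounds and are independent over $U$. At most $|A|$ of them use rounds that occur in $A$. Passing from $U$ to $U\cup A$ lowers the rank of the rest by at most $|A|$. By (F1), the gains of the labels in $\Lambda^*$ therefore sum to at least $\mathrm{OPT}-2|A|$.

Let $z$ be the final size of $A$, and suppose $z<\mathrm{OPT}/3$. At every stage the best gain per unit cost exceeds $\mathrm{OPT}/(3\beta)$. So the process stops only after spending at least $\beta$, which gives $z>\mathrm{OPT}/3$. This contradiction shows that $z\ge\mathrm{OPT}/3$.

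The labels chosen before the last iteration are affordable together, and the last label is affordable alone. One of these two parts contributes at least $\mathrm{OPT}/6$ requests. Replacing their options by the option of that part only enlarges their neighborhoods, so they can still be matched together with $U$. ∎

Together with Corollary 4.6 and Theorem 4.7, these propositions give the following result, which needs no oracle.

**Theorem 5.3.** *Let $\kappa=5$ in the list model or when $k$ is constant, and let $\kappa=13$ in the general OR model. Then Rawls-AG-MRM has a deterministic polynomial-time $\kappa$-approximation. In polynomial time one can also give $\lceil\rho_i/\kappa\rceil$ rounds to each agent of a set whose weight is at least the optimum of AG-MaxSA-MRM. No budget is exceeded.*

### 5.2 Complexity Results

Three short reductions explain the form of Theorem 5.3.

**Theorem 5.4.**

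1. *For every $\varepsilon>0$, it is NP-hard to approximate the maximum number of satisfied agents within $n^{1-\varepsilon}$, even without labels.*
2. *It is NP-hard to distinguish Rawlsian optimum 1 from optimum at most $1/2$, even with $k=2$, at most one label per edge, and polynomially many options.*
3. *Under ETH, neither One-AG-MRM nor Rawls-AG-MRM has a polynomial-time constant-factor approximation in the AND model, even with at most two labels per edge.*

*Proof.* (1) Take a graph without isolated vertices. Use one resource, one round per edge and one agent per vertex. Each agent demands all the rounds of its incident edges. The satisfiable sets are exactly the independent sets of the graph. Maximum independent set is NP-hard to approximate within $n^{1-\varepsilon}$ (Zuckerman 2007).

(2) We adapt the reduction of Lenstra, Shmoys and Tardos (1990) from three-dimensional matching. Let $V_1,V_2,V_3$ each have size $q$, and assume every element lies in some triple. Create a resource for each triple, and permit both rounds to every agent.

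Each element of $V_2\cup V_3$ becomes an agent of demand 1, compatible with the triples containing it. An element of $V_1$ that lies in $d$ triples becomes $d-1$ agents of demand 2 and budget 1. Their edges to these $d$ triples carry distinct labels of cost 1.

Any solution with minimum ratio above $1/2$ satisfies every agent. Each agent of demand 2 then occupies one resource in both rounds. This leaves exactly one triple for each element of $V_1$. These $q$ triples must cover all $2q$ elements of $V_2\cup V_3$, so they form a perfect three-dimensional matching. Conversely, such a matching gives a schedule that satisfies everyone.

(3) Take a graph and an integer $b$. Create a resource $y_e$ and a round $t_e$ for every edge $e$. For each ordered pair $e\ne f$, add an agent of demand 1 whose only slot is $(y_e,t_f)$. The distinguished agent has budget $b$ and may use every round. Its edge to $y_e$ is labeled by the two endpoints of $e$, each of cost 1.

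The one-agent optimum is the largest number of edges induced by at most $b$ vertices, and solutions correspond. Under ETH, this Densest Subgraph problem has no polynomial-time constant-factor approximation (Manurangsi 2017). The converse in Theorem 4.7 transfers the bound to Rawls-AG-MRM. ∎

## 6 Agents Arriving Online

We now regard the $k$ rounds as a recurring schedule that may be revised when an agent joins. An **assignment** is any act of giving a slot to an agent. In the algorithm below, every change of advice involves at least one assignment.

**Theorem 6.1.** *Suppose One-AG-MRM can be solved exactly in polynomial time, and the agents who have arrived always form a satisfiable set. A deterministic polynomial-time algorithm gives every agent at least $\lfloor\rho_i/15\rfloor$ rounds after each arrival. It makes fewer than $4\sum_i\rho_i$ assignments in total.*

*Proof.* Put $s_i=\lfloor\rho_i/15\rfloor$, and ignore agents with $s_i=0$. Every slot has a **level**, initially 0.

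An agent **bids** when it arrives and whenever it holds fewer than $s_i$ slots. It finds the least $h\ge1$ for which some option contains $2s_i$ slots in distinct rounds, all of level below $h$. It releases its remaining slots, without lowering their levels. It then takes the new slots from their holders and sets their levels to $h$.

Such an $h$ exists because the agent is satisfiable. Testing a value of $h$ is an instance of One-AG-MRM, with one additional agent for each slot of level at least $h$.

Give a slot price 0 at level 0, and price $3^h$ at level $h\ge1$. Let $\Pi$ be the total price after any bid. Charge each positive price to the last bid that took the slot. We bound separately the charges to each agent's latest bid and the charges to all other bids.

*Latest bids.* Fix a solution satisfying the agents present, and let $C_i$ be a set of $\rho_i$ slots that it gives to $i$. Let $h_i$ be the level of the latest bid of $i$. If $h_i=1$, this bid is charged at most $6s_i$.

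If $h_i\ge2$, minimality shows that fewer than $2s_i$ slots of $C_i$ had level below $h_i-1$. Levels never fall, so the total price of $C_i$ is at least $13s_i3^{h_i-1}$. The bid is charged at most $2s_i3^{h_i}$, which is at most $6/13$ of that total. The sets $C_i$ are disjoint. Hence the latest bids are charged at most $\frac6{13}\Pi+6\sum_i s_i$.

*Other bids.* A bid is replaced only after it has lost more than half of its slots. Its charge is therefore at most the sum of the prices it had set on the slots it lost. The earlier prices of a slot are distinct powers of 3, and they sum to at most half of its current price. So these bids are charged at most $\Pi/2$ in total.

Thus
$$\Pi\le\frac{25}{26}\Pi+6\sum_i s_i,\qquad\text{and so}\qquad \Pi\le156\sum_i s_i .$$
Every assignment raises a level, and $h\le3^h/3$ for integers $h\ge1$. The number of assignments is at most $52\sum_i s_i<4\sum_i\rho_i$. In particular, bidding stops after each arrival. The bound on $\Pi$ also keeps all levels logarithmic, so the running time is polynomial. ∎

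## 7 Directions for Future Work

The main remaining question is the best factor in the list model, which we have placed between 2 and 5. A first case to settle is whether agents who can all be given three rounds can efficiently be given two, while agents of demand 1 stay matched.

In the unrestricted AND model, Theorem 4.7 shows that further progress on Rawlsian welfare depends on the one-agent problem. It would also be useful to reduce the exponent in Theorem 4.1, and to extend the online algorithm to departures and to agents with small demands.
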